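# A Short Proof of the Score Matching Identity by Halving Triangular Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

Score matching rests on a theorem of Hyvärinen (2005): up to a constant, the mean squared distance between the model score and the data score is an expectation of derivatives of the model alone. The theorem assumes only differentiability, and its formula integrates only the sum of the second derivatives of the log-density. The familiar short proofs of this formula need more, and the known route without extra assumptions passes through a divergence theorem for vector fields with discontinuous derivatives. We give a direct proof in three short steps. If the identity failed, one triangular kernel would detect the failure, and so would a kernel of half the width, and so on. This contradicts differentiability at the point to which the kernels shrink. The proof uses no surface integrals, Riemann sums or boundary terms, and the original decay condition at infinity can be dropped.

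**Keywords:** score matching, non-normalized densities, Stein's identity, divergence theorem, triangular kernel

## 1. Introduction

Let $\mathbf x$ be a random vector in $\mathbb R^n$ with density $p$, and let $q(\xi;\theta)$ be a model density known up to a factor depending on $\theta$. Score matching fits $\nabla_\xi\log q$ to $\nabla_\xi\log p$ by least squares. Theorem 1 of Hyvärinen (2005) makes this practical by removing the unknown $\nabla_\xi\log p$ from the objective.

Once a square is expanded, the theorem says that the divergence of the field $F=p\,\nabla_\xi\log q$ has integral zero. This takes a line or two if each partial derivative $\partial_iF_i$ is continuous and integrable. The theorem assumes neither property, and both can fail under its hypotheses (Section 3.1).

We prove the theorem without adding these assumptions. Beyond basic Lebesgue integration, the only result we quote is that an integrable function can be approximated from above by a lower semicontinuous one, a fact that involves no derivatives. Section 4 compares the argument with earlier ones and credits its ingredients.

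## 2. The Score Matching Identity

Write $\psi(\xi;\theta)=\nabla_\xi\log q(\xi;\theta)$ for the model score and $\psi_{\mathbf x}=\nabla\log p$ for the data score, with $\psi_{\mathbf x}=0$ where $p=0$. The objective is

$$J(\theta)=\frac12\int p(\xi)\,\|\psi(\xi;\theta)-\psi_{\mathbf x}(\xi)\|^2\,d\xi .$$

Integrals are over the whole space. "Differentiable" means differentiable at every point, with no continuity required of the derivative. As usual, a Lebesgue integral is *defined* unless the positive and negative parts of the integrand both have infinite integral.

**Theorem 1** *Suppose that $p$ and $\psi(\cdot;\theta)$ are differentiable, and that $E\|\psi(\mathbf x;\theta)\|^2$ and $E\|\psi_{\mathbf x}(\mathbf x)\|^2$ are finite. Then*

$$J(\theta)=\int p(\xi)\sum_{i=1}^n\Big[\partial_i\psi_i(\xi;\theta)+\frac12\psi_i(\xi;\theta)^2\Big]d\xi+\frac12E\|\psi_{\mathbf x}(\mathbf x)\|^2 \tag{1}$$

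*whenever the integral in (1) is defined. In particular, that integral is then finite. The last term does not depend on $\theta$.*

The proof is in Appendix A. The hypotheses are Hyvärinen's, except that his condition $p\psi\to0$ at infinity is omitted. That the integral is defined is implicit in the original, where it is treated as an expectation and estimated by a sample mean. Section 3.2 discusses the remaining case.

The idea of the proof is to test the field $F=p\psi$ against product triangular kernels, which we call *tents*. The constant function $1$ is a sum of tents, and each tent is a mixture of tents of half its width. A linear functional that is negative at $1$ is therefore negative along a nested sequence of tents. On a very small tent, however, $F$ is nearly affine, and the functional can be computed.

## 3. Examples

Two examples clarify what the theorem asserts. Neither is needed for the proof. In both, $p$ is the standard Gaussian density and $\theta\ne0$.

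### 3.1 A Sum That Cannot Be Integrated Term by Term

Let $n=2$. Take a smooth $\chi$, compactly supported in the open unit square and equal to $1$ near its centre. In polar coordinates $(\rho,\alpha)$ about the centre, consider $\chi\log(\varepsilon^2+\rho^2)$ as $\varepsilon\to0$. Its Laplacian stays bounded in $L^1$, because $\Delta\log(\varepsilon^2+\rho^2)=4\varepsilon^2/(\varepsilon^2+\rho^2)^2$ has integral $4\pi$. Near the centre, its second derivative in $\xi_1$ tends to the non-integrable function $-2\rho^{-2}\cos2\alpha$. By Fatou's lemma and normalization, for each $k\ge1$ there is thus a smooth $b_k$, compactly supported in the square, with

$$\|\partial_1^2b_k\|_1=1,\qquad\|\Delta b_k\|_1\le2^{-k}.$$

Tile $[2^{-k},2^{1-k}]^2$ by squares of side $\delta_k$. On the tile with lower left corner $c$, put $w(\xi)=4^k\delta_k^2\,b_k((\xi-c)/\delta_k)$. Off all the tiles, put $w=0$. On the $k$-th large square, $\partial_1^2w$ and $\Delta w$ have the same $L^1$ norms as $\partial_1^2b_k$ and $\Delta b_k$. If each $\delta_k$ is small enough, then $|w|+\|\nabla w\|\le\|\xi\|^2$. Hence $\nabla w$ exists and is differentiable at the origin, and it is smooth elsewhere.

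The model $q=\exp(-\frac12\|\xi\|^2+\theta w)$ satisfies all of Hyvärinen's hypotheses. The integral in (1) converges absolutely, since $\Delta w$ is integrable. Yet neither $p\,\partial_1\psi_1$ nor $\partial_1F_1$ is integrable on any neighbourhood of the origin.

### 3.2 An Expectation That Does Not Exist

Let $n=1$ and $\psi=-\xi+\theta\sin(e^{\xi^2})$. Hyvärinen's hypotheses hold again. On $\xi>0$, the substitution $t=e^{\xi^2}$ turns the oscillating part of $p\psi'\,d\xi$ into a nonzero multiple of $t^{-1/2}\cos t\,dt$. The expectation in (1) is therefore undefined, so the proviso in Theorem 1 cannot be removed.

One can still give (1) a meaning in such cases, by integrating each $p\,\partial_i\psi_i$ separately, first in $\xi_i$, as an improper integral (in the Henstock–Kurzweil sense if the derivatives are discontinuous). For that convention Hyvärinen's computation suffices. His decay condition gives $\int\partial_iF_i\,d\xi_i=0$ on every line, and one subtracts $\psi_i\,\partial_ip$, which is integrable on $\mathbb R^n$ by the Cauchy–Schwarz inequality. This evaluates $n$ iterated integrals taken in different orders. It does not identify their sum with the expectation in (1) when the latter exists.

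## 4. Discussion

We compare the proof with the two existing kinds of argument.

### 4.1 Comparison with Partial Integration and Translation

Hyvärinen (2005) integrates by parts in each coordinate and applies Fubini's theorem. The shortest variant we know is that of Liu (2026), who obtains $\int\nabla f=0$ from the translation invariance of $\int f$, for integrable, weakly differentiable $f$ with integrable gradient. As statements about Lebesgue integrals, both require each $\partial_iF_i$ to be integrable.

Other proofs apply the classical divergence theorem on large balls (for example, Fu and Wang, 2026) or use a cutoff function in the manner of Gaffney (1954). These need $F$ to be continuously differentiable, or else need to know already that its pointwise divergence is its distributional divergence. The translation and cutoff arguments show that, for regular fields, integrability can replace decay at infinity.

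Under their additional assumptions these proofs are shorter than ours, but Section 3.1 shows that the assumptions do not follow from those of the theorem. Even when each $\partial_iF_i$ is integrable, the coordinatewise proofs need the fundamental theorem of calculus for discontinuous derivatives (Rudin, 1987, Theorem 7.21). The standard proof of that one-dimensional result is itself about as long as the proof of Lemma 2 below.

### 4.2 Comparison with General Divergence Theorems

The closest earlier work is the divergence theorem on a box for merely differentiable fields. Mawhin (1981) and Pfeffer (1986) prove it by constructing non-absolutely convergent integrals, and Kudryashov (2022) formalizes such a proof. Pfeffer (2012) uses dyadic cubes and stays within Lebesgue integration. Lemma 2 follows from these results, so only its proof is offered as new.

The dyadic route is the simplest earlier way we know to obtain all of Theorem 1. It has five parts:

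1. Define the flux through the boundary of a cube and show that it is additive.
2. Estimate the flux for a small cube at a point of differentiability.
3. Partition a large cube into tagged cubes on which the estimate holds (Cousin's lemma).
4. Show, by semicontinuous approximation, that the resulting Riemann sums approach the Lebesgue integral.
5. Select cubes exhausting $\mathbb R^n$ whose fluxes tend to zero.

Our proof keeps a small-scale estimate and a semicontinuous majorant. Two identities for the function $\max(1-|t|,0)$ replace the flux and the exhaustion. Following a single nested sequence removes the tagged partitions and Riemann sums.

The ingredients are classical. Contradiction by repeated subdivision is Goursat's method for Cauchy's theorem; for its use in Stokes' theorem see Acker (1996) and Fadel et al. (2025). The majorant plays the same role as in Rudin's Theorem 7.21. Jarník and Kurzweil (1985) replaced partitions into sets by partitions of unity in this subject. The halving identity is the standard refinement relation for linear B-splines. The contribution here is to combine these into a direct argument.

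### 4.3 Conclusion

The score matching identity follows from differentiability and the two second-moment conditions whenever its expectation is defined. To prove it, one needs the definition of the derivative at a single point, which is located by halving triangular kernels.

## Appendix A. Proof of Theorem 1

Fix $\theta$ and put $F=p\psi$. This field is differentiable, and it is integrable because $\int\|F\|=E\|\psi\|<\infty$. We have $\nabla p=p\psi_{\mathbf x}$ everywhere, since a zero of $p$ is a minimum. The product rule therefore gives

$$p\Big[\operatorname{div}\psi+\frac12\|\psi\|^2\Big]=\frac12p\|\psi-\psi_{\mathbf x}\|^2-\frac12p\|\psi_{\mathbf x}\|^2+\operatorname{div}F .$$

The first two terms on the right are integrable by hypothesis. So $\int\operatorname{div}F$ is defined exactly when the integral in (1) is, and it remains to prove the following.

**Lemma 2** *Let $F:\mathbb R^n\to\mathbb R^n$ be differentiable and integrable. If $\int\operatorname{div}F$ is defined, it is zero.*

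We use the Vitali–Carathéodory theorem (Rudin, 1987, Theorem 2.25): for every integrable $f:\mathbb R^n\to\mathbb R$ and $\varepsilon>0$, there is an integrable, lower semicontinuous $v:\mathbb R^n\to(-\infty,\infty]$ with $v\ge f$ everywhere and $\int v<\int f+\varepsilon$.

*Proof.* Suppose not. Changing the sign of $F$ if necessary, we may assume $\int\operatorname{div}F<0$.

**Step 1: a linear functional.** Choose an integrable, lower semicontinuous $v\ge\operatorname{div}F$ with $\int v<0$. (If $\int\operatorname{div}F=-\infty$, apply the quoted theorem to $\max(\operatorname{div}F,-Ne^{-\|\xi\|^2})$ with $N$ large.) Set

$$L(\varphi)=\int\big(v\,\varphi+F\cdot\nabla\varphi\big),\qquad\text{so that}\quad L(1)<0 .$$

**Step 2: halving.** Let $\tau(t)=\max(1-|t|,0)$. The *tent* with centre $c$ and radius $r$ is the probability density $\prod_i r^{-1}\tau((\xi_i-c_i)/r)$, whose support is the cube $c+[-r,r]^n$. We have

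$$1=\sum_{k\in\mathbb Z}\tau(t-k),\qquad\tau(t)=\tfrac12\tau(2t+1)+\tau(2t)+\tfrac12\tau(2t-1),$$

as one checks at the multiples of $\frac12$, between which every term is affine. Take products of each identity over the $n$ coordinates.

The first identity shows that the tents of radius $1$ centred on $\mathbb Z^n$ sum to $1$. We may apply $L$ term by term, by dominated convergence, since these tents and their gradients are uniformly bounded and almost every point lies in only $2^n$ supports. So one of them, $\varphi_0$, has $L(\varphi_0)<0$.

The second identity shows that every tent is a convex combination of $3^n$ tents of half its radius, supported inside its own support. On at least one of these, $L$ is no larger than on the original tent. Repeating this choice gives tents $\varphi_j$ of radius $r_j=2^{-j}$, with nested supports and

$$L(\varphi_j)\le L(\varphi_0)<0\quad\text{for all }j. \tag{2}$$

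Let $a$ be the point common to all the supports.

**Step 3: the limit point.** From $\int\tau=1$, $\int\tau'=0$, $\int t\,\tau'(t)\,dt=-1$ and $\int|\tau'|=2$, we get

$$\int\partial_i\varphi_j=0,\qquad\int(\xi_k-a_k)\,\partial_i\varphi_j=-\delta_{ik},\qquad\int|\partial_i\varphi_j|=\frac2{r_j}.$$

Differentiability at $a$ gives $F_i(\xi)=F_i(a)+\sum_k\partial_kF_i(a)(\xi_k-a_k)+o(r_j)$, uniformly on the support of $\varphi_j$. Hence $\int F\cdot\nabla\varphi_j\to-\operatorname{div}F(a)$. Lower semicontinuity at $a$ gives $\liminf_j\int v\varphi_j\ge v(a)$. Thus

$$\liminf_j L(\varphi_j)\ge v(a)-\operatorname{div}F(a)\ge0,$$

contradicting (2). This proves the lemma and the theorem. ∎

## References

F. Acker. The missing link. *The Mathematical Intelligencer*, 18(3):4–9, 1996.

D. Fadel, H. N. Sá Earp, and T. S. R. Silva. The exterior derivative and the mean value equality in $\mathbb R^n$. arXiv:2510.00999, 2025.

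J. Fu and Y. Wang. Diffusion theory tutorial: Differential equations and jumping rates. arXiv:2605.22586, 2026.

M. P. Gaffney. A special Stokes's theorem for complete Riemannian manifolds. *Annals of Mathematics*, 60:140–145, 1954.

A. Hyvärinen. Estimation of non-normalized statistical models by score matching. *Journal of Machine Learning Research*, 6:695–709, 2005.

J. Jarník and J. Kurzweil. A non absolutely convergent integral which admits transformation and can be used for integration on manifolds. *Czechoslovak Mathematical Journal*, 35(1):116–139, 1985.

Y. Kudryashov. Formalizing the divergence theorem and the Cauchy integral formula in Lean. In *13th International Conference on Interactive Theorem Proving*, 2022.

Q. Liu. Integration by parts on $\mathbb R^d$ and Stein's identity. Note, February 2026. https://www.cs.utexas.edu/~lqiang/notes/integration_by_parts.pdf.

J. Mawhin. Generalized multiple Perron integrals and the Green–Goursat theorem for differentiable vector fields. *Czechoslovak Mathematical Journal*, 31(4):614–632, 1981.

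W. F. Pfeffer. The divergence theorem. *Transactions of the American Mathematical Society*, 295:665–685, 1986.

W. F. Pfeffer. *The Divergence Theorem and Sets of Finite Perimeter*. CRC Press, 2012.

W. Rudin. *Real and Complex Analysis*. McGraw-Hill, 3rd edition, 1987.
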